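# Constant-Round MapReduce Algorithms for k-Center with Outliers in Euclidean and Uniformly Convex Spaces, for Every k and z

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study k-center with z outliers in MapReduce when a machine is too small to hold either the centers or the outliers. For Euclidean points of any dimension, we give a randomized $O(1/\epsilon)$-approximation that runs in $O(1)$ rounds, for any fixed $\delta,\epsilon>0$. It uses $O(n^\delta)$ memory per machine and, after dimension reduction, $O(n^{1+\epsilon})$ memory in total. It opens at most k centers and discards at most z points. One ingredient works in every metric: a constant-round reduction from the problem with outliers to the problem without them.

We then allow polynomial total memory and unrestricted local computation, and count a point as one word. In this model we obtain a constant factor in constant rounds in every uniformly convex space. Assuming the 1-vs-2 cycles conjecture, a monotone norm admits such an algorithm if and only if it has finite cotype.

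**Categories and Subject Descriptors**

F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems

**General Terms**

Algorithms, Theory

**Keywords**

MapReduce, k-center, Outliers, High dimension, Uniform convexity.

## 1. INTRODUCTION

Clustering replaces a data set by a smaller set of representatives. When the data is massive, the representatives can themselves be too numerous for one machine, and so can the noisy points that should be ignored.

An instance of k-center with *outliers* is a set U of n points in a metric space, together with integers $k\ge1$ and $z\ge0$. A solution chooses at most k *centers* from U and discards at most z points. Its cost is the largest distance from a remaining point to the centers, and OPT denotes the least cost. The case $z=0$ is the k-center problem.

Sequentially, k-center has a 2-approximation, which is best possible unless P = NP [15, 17]. With outliers, a greedy algorithm gives factor 3 [7] and linear programming gives factor 2 [6].

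**Clustering Large Data:** In the MapReduce, or MPC, model [20], machines compute in rounds and exchange messages between rounds. We allow a machine to store, send and receive $O(n^\delta)$ words of $O(\log n)$ bits, where $\delta\in(0,1)$ is an arbitrarily small constant. The output is distributed over the machines.

Im and Moseley [18] introduced the problem with outliers to this setting. Given OPT, they obtain a 4-approximation in three rounds, in any metric, with $O(kzn^{1/2}\log n)$ memory per machine. They point out that this requires both k and z to be small, and that z need not be small in practice. Later coreset algorithms [5, 12, 24] also collect at least k points on one machine.

Less is known when memory may not grow with k. In constant-dimensional Euclidean space, the $O(\log\log n)$-round k-center algorithms of [4, 9] were improved to a $(2+\epsilon)$-approximation in $O(1)$ rounds by Czumaj, Gao, Ghaffari and Jiang [10]. In high dimension, the same paper achieves ratio $O(\epsilon^{-1}\log n/\log\log n)$ in $O(1)$ rounds, without outliers. The recent work [11], which obtains constant factors for k-median and k-means, lists this as the best bound for k-center. With outliers, Wu et al. [26] give an $O(\log^*n)$-approximation in constant dimension that takes $O(\log\log n)$ rounds and discards $(1+\epsilon)z$ points.

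Can both restrictions of [18] be removed, keeping a constant ratio, constant rounds and the exact budgets k and z? If so, what must be assumed about the space?

**Results:** Throughout, $\delta,\epsilon\in(0,1)$ are fixed, round counts may depend on them, and w.h.p. means with probability at least $1-1/n$. Our main result removes both restrictions for Euclidean data.

**Theorem 1.** *Let $U\subset\ell_2^d$ have $O(\log n)$-bit integer coordinates, with $d\le\mathrm{poly}(n)$. For all k and z, an $O(1)$-round MapReduce algorithm returns w.h.p. an $O(1/\epsilon)$-approximate solution to k-center with outliers. It uses $O(n^\delta)$ memory and polynomial time on each machine, and $\tilde O(nd)+O(n^{1+\epsilon})$ memory in total.*

The constant in the ratio is large, and we have not optimized it. Unlike in [18], the total communication is not sublinear.

The outliers are handled by a reduction that uses no geometry. It shows that, up to constant factors and with quadratic total memory, outliers cost neither rounds nor approximation.

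**Theorem 2.** *Let U lie in any metric given by a distance oracle. Suppose a T-round algorithm, with $O(n^\delta)$ memory per machine and G in total, $\alpha$-approximates $k'$-center on every subset of U, for every $k'$, with probability at least 1/2. Then an $O(T)$-round algorithm, with $O(n^\delta)$ memory per machine and $O(n^\epsilon(G+n^2))$ in total, $(4\alpha+1)$-approximates k-center with outliers on U w.h.p.*

Finally, we ask which norms behave like the Euclidean one. To make the question independent of dimension, we use the *point model*. Here an input point occupies one word, a machine holding it sees all its coordinates, and computation within a round is unrestricted.

A normed space E *contains cubes* if for every m there is a linear map $\Lambda:\ell_\infty^m\to E$ with $\|x\|_\infty\le\|\Lambda x\|\le2\|x\|_\infty$. By the Maurey–Pisier theorem, the spaces that do not contain cubes are those of finite cotype. A *monotone space* consists of the finitely supported real sequences, with a norm such that $\|x\|\le\|y\|$ whenever $|x_i|\le|y_i|$ for all i.

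The *1-vs-2 cycles conjecture* (see [14]) concerns distinguishing one n-cycle from two $(n/2)$-cycles. It says that for no $\delta<1$ can this be done w.h.p. in $o(\log n)$ rounds with polynomial total memory, even with unrestricted local computation.

**Theorem 3.** *Let U lie in a fixed normed space E, in the point model, with $O(n^\delta)$ memory per machine.*

*(a) Suppose E is uniformly convex, or is a monotone space that does not contain cubes. Then for all k and z, an $O(1)$-round algorithm with $O(n^{2+\epsilon})$ total memory approximates k-center with outliers w.h.p. within a factor depending only on E.*

*(b) Suppose E contains cubes and the 1-vs-2 cycles conjecture holds. Then no $O(1)$-round algorithm with polynomial total memory achieves a constant factor for all k, even when $z=0$.*

Under the conjecture, this classifies all monotone spaces. Part (a) includes every $\ell_p$ with $1\le p<\infty$, and the Schatten p-norms with $1<p<\infty$.

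The sampling step of [18] takes a set with N points per cluster to one with about $\sqrt N$ points per cluster. Repeating it, as in [4, 13], pays the cluster diameter about $\log\log n$ times. We first *move* the points by $O(\mathrm{OPT})$, so that each cluster can be covered by few balls at every smaller scale. The sampling steps can then use distances that form a geometric series. The whole process at a point depends only on a ball of radius $O(\mathrm{OPT})$, and after thinning, one machine can hold that ball.

Our Euclidean rule for moving points adapts the splitting of a ball into caps used by Andoni and Razenshteyn [3]. The reduction uses Lagrangian relaxation in the spirit of [7, 19]. The lower bound draws on indistinguishable views [21], round elimination and Ramsey arguments [23, 25], and the transfer of locality bounds to MapReduce [14]. Unlike [14], it does not assume component stability.

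## 2. K-CENTER WITH OUTLIERS FROM COVERING

Fix $\gamma\le\min(\delta,\epsilon)/10$ with $1/\gamma$ an integer, put $b=\lceil n^{2\gamma}\rceil$, and assume n is large. Points carry distinct identifiers, and $B(v,r)$ is a closed ball. Sorting, broadcasting and aggregation take $O(1)$ rounds [16]. Each randomized subroutine in this section and in Section 4 fails with probability $O(n^{-3})$ and is called $O(n)$ times, so we assume that all calls succeed.

We will often *search* an integer interval of polynomial length, given a test that fails at the left end and passes at the right end. We run the test in parallel at $n^\gamma$ evenly spaced values and record the outcomes. We then recurse between two neighboring values that fail and pass, in this order. After $O(1)$ stages we have an i such that $i-1$ failed and i passed. The test need not be monotone.

A *neighbor graph of radius r and gap c* joins all pairs of points at distance at most r, including each point to itself, and no pair at distance more than cr. We write $\Gamma^j(v)$ for the set of points within j hops of v, and $\Gamma(v)=\Gamma^1(v)$. In a *gather*, each point starts with a list of at most b keyed items of $\tilde O(1)$ words. It ends with the b smallest distinct items from its neighbors' lists, or all of them if there are fewer.

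**Lemma 4.** *For every r there is a neighbor graph on which a gather takes $O(1)$ rounds, with*

*(i) $c=1$ and total memory $\tilde O(n^2b)$, in any metric;*

*(ii) $c=5/\sqrt\epsilon$ and total memory $\tilde O(n^{1+\epsilon/2}b)$, in Euclidean space of dimension $O(\log n)$.*

*Proof.* For (i), list all pairs. For (ii), we use the hash functions of [2], which take $n^{o(1)}$ space and time. Pairs within distance r collide with probability at least $p_1=n^{-o(1)}$. Pairs beyond cr collide with probability at most $p_2\le1/2$, and $\log p_1/\log p_2\le1/c^2+o(1)$.

Concatenate functions until far pairs collide with probability at most $n^{-10}$. Near pairs then collide with probability at least $n^{-0.4\epsilon-o(1)}$. Take $n^{\epsilon/2}$ independent tables, and join two points if they share a bucket. To gather, each bucket finds the b smallest distinct items of its members and sends them to every member. Each point keeps the b smallest distinct items it receives. ∎

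Respecting z exactly will require counting the points in a ball. We can tolerate error in the radius, but none in the count.

**Lemma 5.** *With $O(1)$ gathers and sorts, we can compute integers $w(v)$ such that $|U\cap B(v,r)|\le w(v)\le|U\cap B(v,s)|$, where $s=r$ in case (i) and $s=3cr$ in case (ii).*

*Proof.* In case (i), count exactly. In case (ii), give the points independent uniform keys. For $j=1,2,3$, gather the list $L_j(v)$ of the b points of $\Gamma^j(v)$ with smallest keys.

As in [8], $L_3(v)$ gives an integer $e(v)$ between $|\Gamma^3(v)|/2$ and $|\Gamma^3(v)|$. Indeed, either the list has fewer than b points and is complete, or its last key estimates the size by a Chernoff bound.

Every point x now votes for each member of $L_2(x)$. Let u be the point of $\Gamma(v)$ with smallest key. Define $w(v)$ as the larger of $e(v)$ and the number of votes for u. All these voters lie in $\Gamma^3(v)$, which proves the upper bound.

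If $|\Gamma^3(v)|\ge2|\Gamma(v)|$, then $e(v)\ge|\Gamma(v)|$. Otherwise $u\in L_3(v)$ with probability at least $1-2^{-b}$. For every $x\in\Gamma(v)$ we have $u\in\Gamma^2(x)\subseteq\Gamma^3(v)$, so x votes for u. In both cases $w(v)\ge|\Gamma(v)|$. ∎

A *cover routine with loss $\beta$* takes $Y\subseteq U$ and a radius $\rho$. It returns $D\subseteq Y$ and assigns each point of Y to a point of D within distance $\beta\rho$. The set D must be no larger than any subset of Y whose $\rho$-balls cover Y.

**Algorithm:** We are given a guess r for OPT. Compute the weights of Lemma 5. For an integer $\lambda\in[0,n]$, let $Y_\lambda=\{v:w(v)>\lambda\}$, and let $D_\lambda$ be the output of the cover routine on $Y_\lambda$ with radius 2s. Note that $Y_0=U$ and $Y_n=\emptyset$. If $|D_0|\le k$, output $D_0$. Otherwise, search for $\lambda$ with
$$|D_\lambda|\le k<|D_{\lambda-1}|.$$

Take a neighbor graph of radius s, and form clusters around the points of $D_{\lambda-1}$ as follows.

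- A point with a neighbor in $Y_\lambda$ goes to that neighbor, then to its assigned point in $D_\lambda\subseteq Y_{\lambda-1}$, and then to the assigned point in $D_{\lambda-1}$.
- Any other point with a neighbor in $Y_{\lambda-1}$ goes to that neighbor, and then to its assigned point in $D_{\lambda-1}$.

Output the k largest clusters. The guess *passes* if the output clusters hold at least $n-z$ points.

**Analysis:** Every cluster has radius at most $(c+4\beta)s$. It remains to count the points covered.

**Lemma 6.** *Every guess $r\ge\mathrm{OPT}$ passes.*

*Proof.* We may assume $|D_0|>k$. Let $(Y,D)$ be either $(Y_\lambda,D_\lambda)$ or $(Y_{\lambda-1},D_{\lambda-1})$. Let $Y^+$ be the set of points of U within distance s of Y. We claim that
$$|Y^+|\ge n-z+\lambda(|D|-k).\tag{1}$$

Let O be the set of optimal centers whose r-balls contain more than $\lambda$ points. Then $O\subseteq Y$, and the r-balls around O contain at least $n-z-\lambda(k-|O|)$ points.

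Let I be a maximal subset of Y whose points are more than 2s from O and from each other. The 2s-balls around $O\cup I$ cover Y, so $|D|\le|O|+|I|$. Each s-ball around a point of I contains at least $\lambda$ points. These balls are disjoint from one another and from the r-balls around O. Adding the counts proves (1).

Let $F(t)$ be the total size of the t largest clusters. The points of $Y_\lambda^+$ occupy at most $|D_\lambda|$ clusters, and all points of $Y_{\lambda-1}^+$ are clustered. By (1), the inequality
$$F(t)\ge n-z+\lambda(t-k)$$
holds at $t=|D_\lambda|$ and at $t=|D_{\lambda-1}|$. Since F is concave, it also holds at $t=k$. ∎

*Proof of Theorem 2.* Repeat the given algorithm $O(\log n)$ times in parallel and keep the cheapest solution. Given a nonempty Y and $\rho$, search over $k'\in[0,|Y|]$, testing whether this solution has cost at most $\alpha\rho$. If $k'-1$ fails, then no $k'-1$ points of Y cover Y at radius $\rho$. We therefore have a cover routine with loss $\alpha$.

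Use it with $c=1$ and $s=r$. Search for r in the sorted list of distances, including zero and preceded by a dummy value that fails. OPT is in this list, so by Lemma 6 we find a passing $r\le\mathrm{OPT}$. The cost is at most $(1+4\alpha)r$. The three nested searches multiply the rounds by $O(1)$ and the memory by $O(n^{3\gamma})$. ∎

## 3. COVERING WITH A BOUNDED VIEW

This section gives a covering algorithm in which each point needs to see only a ball of constant radius. The geometry enters through one definition.

A *rule* for a normed space has constants $\theta\in(0,1)$ and $C\in\mathbb N$. It is a deterministic procedure whose input is a radius $\rho$, an integer $M\ge400$, a point v, and a finite set Y with $v\in Y\subseteq B(v,2\rho)$. It gives one of two answers.

- *Stay.* Then for every ball B of radius $\rho$ containing v, the set $Y\cap B$ can be covered by $M^C$ balls of radius $\theta\rho$.
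- *Move to* a point $p\in B(v,2\rho)$. Then every cover of Y by at most M balls of radius $\rho$ has a center within $\theta\rho$ of p.

Thus either v's cluster splits into few smaller ones, or v can locate the center of some nearby cluster.

**Lemma 7.** *Every uniformly convex space has a rule.*

*Proof.* By uniform convexity, there is $\theta\in[1/2,1)$ such that $\|x\|,\|x'\|\le1$ and $\|x-x'\|\ge1/2$ imply $\|(x+x')/2\|\le\theta$. Take $C=1$. If there is $p\in B(v,\rho)$ such that $Y\cap B(p,\rho)$ cannot be covered by M balls of radius $\theta\rho$, move to a fixed choice of such a p. Otherwise stay.

The guarantee for staying is immediate. For moving, note that $\|p-y\|>\theta\rho$ implies
$$B(p,\rho)\cap B(y,\rho)\subseteq B((p+y)/2,\theta\rho).$$
If this held for every center y of a cover by at most M balls, it would contradict the choice of p. ∎

**Lemma 8.** *Euclidean space has a polynomial-time rule with $\theta=0.9$ and $C=960$.*

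*Proof.* Let $a=1/20$ and $\tau=\sqrt{1-a^2}$. We recursively process a set $Y'\subseteq B(p,s)$, starting with $Y\subseteq B(v,2\rho)$. If $Y'$ is empty or $s\le0.9\rho$, the branch ends.

Otherwise, start a list with the ball $B(p,\tau s)$. While some $u\in Y'$ lies outside all listed balls, select it and add the ball $B(p+a(u-p),\tau s)$. If 20M points get selected, stop the entire procedure and move to p. If not, partition $Y'$ among the at most 20M listed balls and recurse. If no branch moves, stay.

The depth is at most 640, since $2\tau^{640}\le2e^{-0.8}<0.9$. The sets at each depth are disjoint, so the time is polynomial. If we stay, Y is covered by $(20M)^{640}\le M^{960}$ balls of radius $0.9\rho$.

Suppose we move to p. It lies in the convex hull of Y, and hence in $B(v,2\rho)$. In any cover by at most M balls of radius $\rho$, some ball $B(y,\rho)$ contains 20 selected points. Call them $u_1,\dots,u_{20}$ in order of selection, and put $x_i=u_i-p$. Then $\tau s<\|x_i\|\le s$. For $i<j$ we have $\|x_j-ax_i\|^2>(1-a^2)s^2$, and expanding gives $\langle x_i,x_j\rangle<as^2$.

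The mean $\bar x$ of the $x_i$ therefore satisfies $\|\bar x\|^2\le s^2/10$. It follows that
$$\rho^2\ge\frac1{20}\sum_i\|u_i-y\|^2=\frac1{20}\sum_i\|x_i\|^2-\|\bar x\|^2+\|p+\bar x-y\|^2\ge0.8975\,s^2+\|p+\bar x-y\|^2 .$$
Hence $s\le1.06\rho$ and $\|\bar x\|\le0.34\rho$. Since $s>0.9\rho$, we also get $\|p+\bar x-y\|\le0.53\rho$. So $\|p-y\|\le0.9\rho$. ∎

We use the sampling step of [18] in the following form. To *prune* a set D with probability q and distance $\Delta$, mark each point independently with probability q. Then delete every unmarked point within distance $\Delta$ of a marked one.

Suppose D is covered by m fixed sets of diameter at most $\Delta$. A set holding i points of D contributes at most $i(1-q)^i\le1/q$ unmarked survivors in expectation. So at most $q\,\mathbb E|D|+m/q$ points survive in expectation. For $P\ge1$ and $x\ge y$, the choice $q=\frac12P^{(y-x)/2}$ gives the following bound on the surviving set $D'$:
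$$\mathbb E|D|\le4\kappa P^x\ \text{ and }\ m\le\kappa P^y\quad\Longrightarrow\quad\mathbb E|D'|\le4\kappa P^{(x+y)/2}.\tag{2}$$
We call this an *$(x,y)$-prune*. It does not require knowing $\kappa$. Rounding q down by a factor of at most 2 is harmless, since in fact $i(1-q)^i\le1/(eq)$.

**Algorithm:** The input is a set X of at most n points, and we compete with covers of X by balls of radius 1/4. Put
$$A=\frac2{1-\theta},\qquad K=C+2,\qquad R=\max(129,\,2A+3),$$
and fix an integer h with $1.5^h\ge K$.

Join the points of X at distance at most 1/2. In each connected component of diameter at most 2R, open the point with the least identifier. Let $X'$ be the union of the other components. For $v\in X'$, greedily choose a maximal subset of $X'\cap B(v,R)$ with pairwise distances greater than 1/2, in order of identifiers. Let $\pi(v)$ be its size.

For each $P=4096^{2^i}$, $i\ge0$, process the class $Q=\{v\in X':\sqrt P<\pi(v)\le P\}$ separately, in three phases.

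1. For $j=0,1,\dots$, as long as $M_j:=P^{K^j}<n$, all points of Q apply the rule simultaneously with $\rho=\theta^j$ and $M=M_j$. A point takes v to be its current position, and Y to be the current positions of Q within $2\rho$ of it. The next two phases use the final positions.

2. Let T be the least nonnegative integer with $P^{2\cdot1.5^T}\ge n$. Starting from Q, for $t=T-1,\dots,0$, perform a $(3\cdot1.5^t,\,1.5^t)$-prune with distance $2(A+1)\theta^{\lfloor t/h\rfloor}$.

3. For $x=2,\frac34,\frac18,-\frac3{16}$ in turn, perform an $(x,-\frac12)$-prune with distance $4R+2+2A$. Open the survivors at their original positions.

**Analysis:** A point moves at most $\sum_{i\ge j}2\theta^i=A\theta^j$ from step j onward. We first show what the movement achieves.

**Lemma 9.** *Suppose the unit balls around a set Z cover Q, and every point of Q has at most P members of Z within distance $2A+3$. Then for every $j\ge0$, the final positions are covered by $|Z|M_j$ balls of radius $(A+1)\theta^j$.*

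*Proof.* This is trivial if $M_j\ge n$. For smaller j, we construct sets $Z_j$, starting with $Z_0=Z$, that satisfy three invariants:

- The $\theta^j$-balls around $Z_j$ cover the positions before step j.
- Every member of $Z_j$ has an ancestor in Z within distance $\sum_{i<j}2\theta^i\le A$.
- Every member of Z is the ancestor of at most $M_j/P$ members of $Z_j$.

These imply the lemma, because the remaining movement is at most $A\theta^j$.

Consider step j, with $\rho=\theta^j$. Keep every member of $Z_j$ in $Z_{j+1}$. The set Y of a point is covered by the $\rho$-balls around the members of $Z_j$ within $3\rho$ of its current position. Their ancestors are within $2A+3$ of its original position, so there are at most $P\cdot M_j/P=M_j$ such members. Therefore a point that moves lands within $\theta\rho$ of $Z_j$.

Now let $y\in Z_j$ be such that $B(y,\rho)$ contains a point that stays. All current positions in this ball belong to that point's set Y. They are thus covered by $M_j^C$ balls of radius $\theta\rho$, each of which may be assumed to meet $B(y,\rho)$. Add their centers to $Z_{j+1}$, with the same ancestor as y. They lie within $2\rho$ of y.

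All new positions are now covered at radius $\theta\rho$. Each member of Z has at most $(M_j/P)(1+M_j^C)\le M_{j+1}/P$ descendants in $Z_{j+1}$. ∎

**Lemma 10.** *There is a constant $R_0\ge1$, depending only on $\theta$ and C, with the following properties.*

*(a) Every point of X is within $R_0$ of an opened point.*

*(b) With n and the coins of each point fixed, a point v is opened on input X if and only if it is opened on input $X\cap B(v,R_0)$.*

*(c) If $\kappa_0$ balls of radius 1/4 cover X, then at most $\kappa_0$ points are opened, with probability at least 1/2.*

*Proof.* (a) A point outside $X'$ is within 2R of an opened point. Within a class, the pruning distances sum to at most
$$\Sigma=A(A+1)h+4(4R+2+2A).$$
Following deletions from a point leads to a survivor whose final position is within $\Sigma$ of its own. Their original positions are within $\Sigma+2A$.

(b) Whether a point lies in $X'$, and whether it is opened if it does not, is determined within distance $2R+1$. Its class is then determined within distance $3R+1$.

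Suppose that two runs have the same points of a class, at the same current positions, inside $B(v,t)$. After step j of Phase 1, they still agree inside $B(v,t-4\theta^j)$. Indeed, a point ending there in either run started in $B(v,t-2\theta^j)$, and so saw the same Y in both runs. Likewise, a prune shrinks the ball of agreement by at most its distance. The final position of v lies in $B(v,A)$. Hence $R_0=3R+1+3A+\Sigma$ suffices for both (a) and (b).

(c) Each ball of the cover meets at most one component. Let $\kappa$ of them meet $X'$. Then at most $\kappa_0-\kappa$ points are opened outside $X'$.

For $v\in X'$, the set $X'\cap B(v,R)$ is covered by $\pi(v)$ balls of radius 1/2. So any subset of it with pairwise distances greater than 1 has at most $\pi(v)$ points. The component of v contains a path from v that leaves $B(v,R)$. For each $i=0,\dots,64$, this path has a point whose distance from v lies in $[2i,2i+\frac12]$. Hence $\pi(v)\ge65$, and the classes partition $X'$.

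Fix a nonempty class Q. Let Z be a maximal subset of Q with pairwise distances greater than 1. Then $|Z|\le\kappa$, and each $v\in Q$ has at most $\pi(v)\le P$ members of Z within distance R. So Lemma 9 applies.

At step t of Phase 2, take $j=\lfloor t/h\rfloor$. Since $K^j\le1.5^t$, the positions are covered by $\kappa P^{1.5^t}$ sets whose diameter is at most the pruning distance. Initially $|Q|\le4\kappa P^{2\cdot1.5^T}$. By (2) and induction, at most $4\kappa P^{2\cdot1.5^t}$ points survive step t in expectation. Phase 2 therefore ends with at most $4\kappa P^2$ points in expectation.

Next, take a maximal subset of Q with pairwise original distances greater than $2R+1$. For each of its points v, the set $X'\cap B(v,R)$ meets more than $\sqrt P$ of the $\kappa$ balls. No ball meets two of these sets. So this subset has at most $\kappa P^{-1/2}$ points, and the final positions are covered by that many sets of diameter $4R+2+2A$. By (2), Phase 3 leaves at most $4\kappa P^{-11/32}\le4\kappa P^{-1/3}$ points in expectation.

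Summing over the classes gives at most $4\kappa\sum_{i\ge0}16^{-2^i}\le\kappa/2$. Markov's inequality completes the proof. ∎

## 4. COVERING IN MAPREDUCE

We now turn Lemma 10 into a cover routine. The task is to make the relevant balls fit on a machine without wasting any centers.

**Algorithm:** Given Y and $\rho>0$, rescale so that $\rho=1/4$, and take a neighbor graph of radius $R_0$.

1. Start with all points of Y active. For $i=1,\dots,1/\gamma$, sample each active point with probability $n^{i\gamma-1}$, and deactivate all neighbors of sampled points. Let $Y'$ be the set of all sampled points.

2. Call a point of $Y'$ *heavy* if it has at least b neighbors in $Y'$. Let W be the set of points of $Y'$ with a heavy neighbor. Sample $S\subseteq W$ at rate $q=20\ln n/b$. Let X be the set of points of $Y'$ with no neighbor in W.

3. Perform $O(\log n)$ independent runs of Section 3 on X, and keep a run that opens the fewest points. Output these points together with S.

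**Analysis:**

**Lemma 11.** *In a space with a rule, this is a cover routine with loss $16cR_0$. It takes $O(1)$ gathers and sorts.*

*Proof.* Steps 1 and 2 take $O(1/\gamma)$ gathers. Heavy points lie in W, so no point of X is heavy. One gather therefore gives each $v\in X$ all of $X\cap B(v,R_0)$, with the coins of those points. By Lemma 10(b), the machine holding v can decide, for every run, whether v is opened.

Let $\kappa$ be the least number of balls of radius 1/4 that cover Y, and partition Y into $\kappa$ corresponding clusters. Each cluster is a clique of the neighbor graph, so it contributes to $Y'$ in at most one iteration i.

If $i>1$, the cluster had no sampled point in iteration $i-1$. Except with probability $n^{-10}$, it then had at most $10n^{1-(i-1)\gamma}\ln n$ active points. For $i=1$ this bound is trivial. By Chernoff bounds, every cluster has $O(n^\gamma\log n)$ points in $Y'$.

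Suppose $\kappa_W$ clusters meet W. If $W\ne\emptyset$, then $|W|\ge b$, and a Chernoff bound gives
$$|S|\le2q|W|=O(n^{-\gamma}\log^2n)\,\kappa_W\le\kappa_W .$$
These clusters contain no point of X. By Lemma 10(c), the best run of Step 3 opens at most $\kappa-\kappa_W$ points. So the output has at most $\kappa$ points.

Each heavy point has a neighbor in S, except with probability $n^{-20}$. Hence every point of $Y'\setminus X$ is within three hops of S. Every point of X is within one hop of an opened point, by Lemma 10(a). Every point of Y is within one hop of $Y'$, since the last sampling probability is 1. Four more gathers thus assign every point to an output point within distance $4cR_0=16cR_0\rho$. ∎

*Proof of Theorem 1.* Multiply the points by a random sign matrix with $O(\log n)$ rows. Except with probability $n^{-3}$, this preserves all distances within a factor of 2, up to scaling [1]. It keeps the coordinates integral, and takes $O(1)$ rounds and $\tilde O(nd)$ memory.

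Run the algorithm of Section 2 using Lemmas 4(ii), 8 and 11. A guess r gives radius at most
$$(c+64cR_0)\cdot3cr=O(r/\epsilon).$$
Try all powers of two in parallel, starting from one for which this radius is below 1 and ending above the diameter. There are $O(\log n)$ of them. Return the least guess that passes. If the optimum is zero, the first guess passes and has cost zero, by integrality. Otherwise, Lemma 6 gives a passing guess that is at most twice the optimum.

The total memory after projection is $\tilde O(n^{1+\epsilon/2}\cdot b\cdot n^\gamma)=O(n^{1+\epsilon})$. Each local simulation involves at most b points and takes polynomial time and $\tilde O(b)$ memory. It can be done in exact rational arithmetic, since each of the $O(\log\log n)$ moves adds $O(1)$ bits to a coordinate. ∎

*Proof of Theorem 3(a).* If E is uniformly convex, use Lemmas 4(i), 7 and 11, and search for r as in the proof of Theorem 2. At radius zero, the cover routine simply removes duplicates. The ratio is $1+64R_0$. Moved positions occur only inside local simulations, so only input points are ever sent.

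Now let E be a monotone space that does not contain cubes. By [22, 1.f.12, 1.f.7 and 1.d.8], applied to its completion, E has an equivalent monotone norm that is q-concave with constant 1 for some $1<q<\infty$. We switch to this norm, at a constant loss. For nonnegative sequences $u,u'$ it satisfies
$$\|u\|^q+\|u'\|^q\le\|(u^q+u'^q)^{1/q}\|^q\le\|u+u'\|^q,\tag{3}$$
where powers are taken coordinatewise.

For a finitely supported sequence $f=(f_i)$ of elements of $L_2(\mathbb R)$, define $N(f)=\|(\|f_i\|_2^2)_i\|^{1/2}$. Suppose $N(f),N(g)\le1$. Put $u_i=\|(f_i+g_i)/2\|_2^2$ and $u'_i=\|(f_i-g_i)/2\|_2^2$. The parallelogram law gives $\|u+u'\|\le1$, so (3) yields
$$N\left(\tfrac{f+g}2\right)^{2q}+N\left(\tfrac{f-g}2\right)^{2q}\le1 .$$
As N is homogeneous and continuous, it is a uniformly convex norm.

Map $x\in E$ to the sequence $\Phi(x)$ whose i-th entry is the signed indicator function of the interval between 0 and $x_i$. Then $N(\Phi(x)-\Phi(y))=\|x-y\|^{1/2}$. A machine can apply $\Phi$ to the points it holds. An $\alpha$-approximation for the images is an $\alpha^2$-approximation for U. ∎

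## 5. SPACES THAT CONTAIN CUBES

We first show that nothing like Lemma 10 holds for graphs, even fractionally. We then transfer this to MapReduce.

Call $f:\mathbb N\to\mathbb N$ a *reach function* if it is nondecreasing and $f(a)>a$ for all a. The *L-window* of a is the list of values $f(i)-a$ for $a\le i\le f^{L-1}(a)$. The 0-window is empty. If m is a function of L-windows, then $m_f(I)$ denotes its sum over the windows of the elements of I.

**Lemma 12.** *For all $L\ge0$, $j\ge1$ and C, there is no nonnegative function m of L-windows such that, for all reach functions f and all a,*
$$m_f([a,f(a)])\le C\qquad\text{and}\qquad m_f([a,f^j(a)])\ge1 .$$

*Proof.* If $L=0$, then m is a positive constant, and $f(a)=a+w$ violates the first inequality for large w. For $L\ge1$, we turn a solution for $(L,j,C)$ into one for $(L-1,j,2C)$.

Given f, list symbols $s_0,s_1,\dots$ in order. Insert a symbol $e_i$ between $s_{f(i)}$ and $s_{f(i)+1}$, keeping $e_0,e_1,\dots$ in order. Assign any increasing sequence of natural numbers to this list. Define $g(a)=e_i$ for $s_i\le a<s_{i+1}$, and $g(a)=e_0$ for $a<s_0$. Then g is a reach function, and $g(e_i)=e_{f(i)}$.

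Put $M(i)=m_g([s_i,s_{i+1}))$, which lies in $[0,C]$. We have $s_{f(i)+1}<g^2(s_i)$ and $g^j(s_i)<s_{f^j(i)+1}$. Consequently,
$$\sum_{i'=i}^{f(i)}M(i')\le2C\qquad\text{and}\qquad\sum_{i'=i}^{f^j(i)}M(i')\ge1.\tag{4}$$

For $a\in[s_i,s_{i+1})$ we have $g^{L-1}(a)<s_{f^{L-1}(i)+1}$. So $M(i)$ is determined by $s_{i+1}$ and the values $s_{i'},e_{i'}$ with $i\le i'\le f^{L-1}(i)$. The number and relative order of these symbols are determined by the $(L-1)$-window $\sigma$ of i under f. For $L=1$ the order is always $s_i<s_{i+1}<e_i$. For $L\ge2$, the window gives $f(i')$ when $i'\le f^{L-2}(i)$, and the remaining $e_{i'}$ follow all the listed s-symbols.

Thus $M(i)=F_\sigma(t_1,\dots,t_\ell)$, where $t_1<\dots<t_\ell$ are the values of these symbols and $F_\sigma$ depends only on $\sigma$. Set $F_\sigma=0$ on tuples that never arise. Fix a nonprincipal ultrafilter on $\mathbb N$ and define, with limits along it,
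$$m'(\sigma)=\lim_{t_1}\cdots\lim_{t_\ell}F_\sigma(t_1,\dots,t_\ell).$$

Each inequality in (4) involves finitely many symbols and holds for every increasing assignment. Take the iterated limit over an initial segment of the list containing those symbols. Each $M(i')$ becomes $m'$ of the $(L-1)$-window of $i'$, since a limit over an unused variable has no effect. So $m'$ is the required solution. ∎

The *r-view* of a vertex in a graph is the subgraph induced by the vertices within r hops, rooted at that vertex and taken up to isomorphism. A function x from r-views to $[0,1]$ gives weights to the vertices. We call x *t-covering* on a graph if every ball of t hops has weight at least 1. Write $x(H)$ for the total weight of H, and $\mathrm{dom}(H)$ for its domination number.

**Lemma 13.** *For all $r,t\ge1$ there is a finite graph H on which every t-covering function x of r-views has $x(H)>4\,\mathrm{dom}(H)$.*

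*Proof.* Suppose not, and consider finite graphs $H_1,\dots,H_\ell$. The functions that are t-covering on all of them form a compact convex set. By taking disjoint unions, we see that for all positive integers $w_i$, some member of this set satisfies
$$\sum_iw_i\,\big(x(H_i)-4\,\mathrm{dom}(H_i)\big)\le0 .$$
By the minimax theorem, one member satisfies $x(H_i)\le4\,\mathrm{dom}(H_i)$ for all i. By compactness, a single x is t-covering and satisfies this bound on every finite graph.

For a reach function f, let $G_f$ be the graph on $\mathbb N$ that joins $a<a'$ when $a'\le f(a)$. Applying x to finite balls of $G_f$ shows that x is t-covering on $G_f$. Moreover, a ball of $r+1$ hops is a union of at most $2r+3$ cliques, because each distance layer on either side of its center is a clique. This ball contains the r-views of all neighbors of its center. So every clique of $G_f$ has weight at most $4(2r+3)$.

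Define $m(a)$ as the weight of the interval $(f^r(a),f^r(a+1)]$. The r-views of these vertices lie inside $[a,f^{2r+1}(a)]$, so m is a function of $(2r+1)$-windows. The sum $m_f([a,f^j(a)])$ is the weight of the interval $(f^r(a),f^r(f^j(a)+1)]$.

For $j=1$, this interval is contained in two cliques. For $j=2t+1$, it contains the ball of t hops around $f^{r+t+1}(a)$. This contradicts Lemma 12. ∎

*Proof of Theorem 3(b).* Suppose $\mathcal A$ is a constant-round $\alpha$-approximation that succeeds with probability at least 1/2. We may assume that it never outputs more than k centers. Let $t=\lceil2\alpha\rceil$, fix $r\ge2$, and take H from Lemma 13.

Consider m disjoint copies of H. Name their $N=m|H|$ vertices by a uniformly random permutation, and place them on machines according to their names. Map each vertex v to the vector
$$\big(\max(0,\;t+1-\mathrm{dist}(v,w))\big)_w\in\ell_\infty^N,$$
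and then into E by a fixed map $\Lambda$. The distance between two images is between 1 and 2 times $\min(\mathrm{dist},t+1)$. Each image has a description of $O(|H|)$ words, computable from the edges in $O(t)$ rounds. We can therefore simulate $\mathcal A$ on these points using ordinary words.

Set $k=m\cdot\mathrm{dom}(H)$. Then $\mathrm{OPT}\le2$, so a successful output has a center within t hops of every vertex. Let $p(v)$ be the probability that a given copy of $v\in H$ is output. By symmetry, it does not depend on the copy. We have $\sum_vp(v)\le\mathrm{dom}(H)$, and p sums to at least 1/2 on every ball of t hops.

There must be vertices $u,v$ with the same r-view and $p(u)-p(v)\ge1/|H|$. Otherwise, give each view twice the largest probability of a vertex with that view, capped at 1. This function is t-covering and has total weight at most $2\,\mathrm{dom}(H)+2$, contrary to Lemma 13. The vertices $u,v$ and their probabilities depend only on m, so the machines may be assumed to know them.

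We use this gap to compose given permutations $\sigma_1,\dots,\sigma_r$ of $[m]$. Fix a bit position, and let V be the common r-view of u and v, with distance layers $0,\dots,r$. Build a graph as follows.

- Create vertices $(w,i)$ for $w\in V$ and $i\in[m]$.
- For an edge $ww'$ inside a layer, join $(w,i)$ to $(w',i)$.
- For an edge from w in layer $j-1$ to $w'$ in layer j, join $(w,i)$ to $(w',\sigma_j(i))$.
- For each i, attach the rest of H to the vertices of layer r with index i. Use H rooted at u if the chosen bit of i is 1, and H rooted at v otherwise.

The result consists of m disjoint copies of H. The root with index i plays the role of u or v according to the chosen bit of $\sigma_r\circ\dots\circ\sigma_1(i)$. After random naming, it is output with probability $p(u)$ or $p(v)$ accordingly. So $O(|H|^2\log m)$ independent parallel runs reveal this bit for every i, with error probability at most $m^{-3}$.

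Treating all bit positions in parallel composes r permutations in $T'$ rounds. For large m, neither $T'$ nor the exponent of the total memory depends on r.

Finally, consider an n-vertex instance of 1-vs-2 cycles. Let $\sigma$ send each of the 2n directed edges to the next edge in the same direction. There are two cycles exactly when $\sigma^{n/2}$ is the identity. Horner's rule in base r computes this power with at most $2(1+\log_rn)$ compositions of at most r permutations each. This takes $O(T'\log n/\log r)$ rounds, for every fixed r and all large n. Letting r grow slowly enough with n gives $o(\log n)$ rounds, with polynomial total memory and $O(n^{(1+\delta)/2})$ memory per machine. This contradicts the conjecture. ∎
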